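\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\U}{\widetilde{U}}
\newcommand{\keff}{\kappa_{\mathrm{eff}}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Proof of the Condition Number Bound\\
for the Two-level Nystr\"om--Schur Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random sampling offers an inexpensive way to find deflation subspaces for the
conjugate gradient method. Al Daas, Rees, and Scott showed that deflating a Schur
complement with vectors obtained from Nystr\"om's method is, in expectation, as good
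as deflating with exact eigenvectors, up to a factor that does not depend on the
spectrum. We give a short, self-contained proof of their result. It works directly
with an eigenvector of the deflated matrix and needs only the Cauchy--Schwarz
inequality and the mean of the reciprocal of a chi-squared variable. Subspace angles,
approximation properties, and norm estimates for random matrices are not required.
The argument also improves the bound, and it extends to the case of no oversampling.
\end{abstract}

\section{Introduction}
Large sparse symmetric positive definite (SPD) systems are commonly solved by the
conjugate gradient (CG) method. The standard bound on its iteration count grows with
the square root of the spectral condition number, which a few eigenvalues near the
origin can make very large. Deflation \cite{Dos88,FraV01,Nic87} removes such
eigenvalues by a projection. Ideally one would project out the corresponding
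eigenvectors, but these are usually too expensive to compute accurately.

Randomized low rank approximation \cite{HalMT11} provides cheap substitutes, and
several preconditioners are built on it \cite{BalJHJM25,FraTU23,SubRS24}. Our subject
is the Nystr\"om--Schur preconditioner of Al Daas, Rees, and Scott \cite{AldRS21},
which develops the Schur complement methods of Grigori {\it et al.}~\cite{GriNY14}
and Li {\it et al.}~\cite{LiXS16}. Its main theoretical guarantee,
\cite[Proposition~4.1]{AldRS21}, bounds the expected square root of the effective
condition number. The proof combines the deflation theory of Kahl and Rittich
\cite{KahR17} with Saibaba's analysis of randomized subspace iteration \cite{Sai19}.

We show that neither is needed. An eigenvector belonging to a nonzero eigenvalue of
the deflated matrix is orthogonal to every sampled vector. Each of its harmful
components can therefore be bounded using one scalar equation, and this is enough to
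bound the eigenvalue.

Section~\ref{sec:background} defines the preconditioner. In
section~\ref{sec:previous}, we state the result of \cite{AldRS21} and examine what
the available arguments rely on. The new proof is in section~\ref{sec:main}, and the
remainder of section~\ref{sec:estimate} contains two supplements on which the proof
does not depend. Section~\ref{sec:conclusion} has some closing comments.

The contributions of this paper are:
\begin{itemize}
\item an elementary proof of \cite[Proposition~4.1]{AldRS21} and of its refined
  form, with a smaller constant and a weaker assumption on the spectrum;
\item an extension to every value of the oversampling parameter;
\item an example showing that the constant has to depend on the order of the matrix.
\end{itemize}

\paragraph{Notation.}
The Euclidean norm is $\|\cdot\|$ and expectation is $\E$. A vector or matrix is
standard Gaussian if its entries are independent $N(0,1)$ variables. The distribution
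of the squared norm of a standard Gaussian vector in $\R^m$ is $\chi^2_m$. The first
coordinate vector is $e_1$, and $e$ is the base of the natural logarithm.

\section{Background}
\label{sec:background}
We first describe the matrix to be deflated, the deflation subspace, and the
preconditioner. The setting is that of \cite[section~4.5]{AldRS21}.

\subsection{The Schur complement}
Let the SPD matrix $A$ and its Schur complement be
\[
A=\begin{pmatrix}A_I&A_{I\Gamma}\\ A_{\Gamma I}&A_\Gamma\end{pmatrix},\qquad
S_\Gamma=A_\Gamma-A_{\Gamma I}A_I^{-1}A_{I\Gamma}.
\]
We write $n$ for the order of $S_\Gamma$. First-level preconditioning with
$A_\Gamma=R_\Gamma^\top R_\Gamma$ leads to the SPD matrix
$M=R_\Gamma^{-\top}S_\Gamma R_\Gamma^{-1}$. (In \cite{AldRS21}, $n$ and $M$ are
called $n_\Gamma$ and $I-H$.) As $A_\Gamma-S_\Gamma$ is positive semidefinite, the
eigenvalues of $M$ satisfy
\[
0<\lambda_1\le\dots\le\lambda_n\le1 .
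\]
The matrix that is sampled is
\[
B=M^{-1}-I,\qquad\text{with eigenvalues }\ \beta_i=\lambda_i^{-1}-1,\qquad
\beta_1\ge\dots\ge\beta_n\ge0 .
\]
In \cite{AldRS21}, products with $B$ are computed through the
Sherman--Morrison--Woodbury identity. How they are computed plays no part in the
analysis.

\subsection{Nystr\"om's method}
Fix a rank $k\ge1$, an oversampling parameter $p\ge0$ with $k+p<n$, and a number
$q\ge0$ of power iterations. Let $\Omega\in\R^{n\times(k+p)}$ be standard Gaussian
and put $G=B^q\Omega$. Nystr\"om's method replaces $B$ by
$BG(G^\top BG)^\dagger(BG)^\top$. It computes a thin QR factorization $BG=QR$ and
returns approximate eigenvectors $\U=QW$, where $W$ is an orthogonal matrix of order
$k+p$. All we use is that $\U\in\R^{n\times(k+p)}$ has full column rank and that
\begin{equation}\label{eq:range}
\range(B^{q+1}\Omega)\subseteq\range(\U).
\end{equation}
We assume throughout that $\lambda_k<1$. The ratios
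\[
\gamma_{i,k}=\beta_{k+1}/\beta_i,\qquad 1\le i\le k,
\]
are then defined, and $0\le\gamma_{1,k}\le\dots\le\gamma_{k,k}\le1$.

\subsection{The two-level preconditioner}
The deflation preconditioner determined by $\U$ is
\[
\calP=I-M\U E^{-1}\U^\top,\qquad E=\U^\top M\U .
\]
It is a projection of rank $n-k-p$ and satisfies $\U^\top\calP=0$. The deflated
matrix $\calP M$ is symmetric. Its effective condition number $\keff(\calP M)$ is the
ratio of its largest to its smallest nonzero eigenvalue. Deflating the first $k$
exact eigenvectors would give the value $\lambda_n/\lambda_{k+1}$.

\section{Analysis of existing approaches}
\label{sec:previous}
For $p\ge2$ and $\lambda_k\le1/2$, Proposition~4.1 of \cite{AldRS21} asserts that
\begin{equation}\label{eq:ARS}
\E\sqrt{\keff(\calP M)}\le c_1\sqrt{\frac{\lambda_n}{\lambda_{k+1}}},
\end{equation}
where $c_1^2$ does not depend on the spectrum of $M$ and is at most a cubic
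polynomial in $k$. The coefficients of this polynomial involve $n$ and $p$: the
proposition is the case $t=k$ of the refined bound with which its proof ends,
\begin{equation}\label{eq:ARSrefined}
\E\sqrt{\keff(\calP M)}\le\sqrt2\,\min_{1\le t\le k}\left(
\max\Bigl(\bar c\,\sqrt{2t}\,\gamma_{t,k}^{\,q+1/2},\,1\Bigr)
\sqrt{\frac{\lambda_n}{\lambda_{t+1}}}\right),
\end{equation}
where
\[
\bar c=\sqrt{\frac{k}{p-1}}+\frac{e\sqrt{(k+p)(n-k)}}{p}.
\]
We shall prove both statements. The rest of this section serves only for comparison.

\subsection{Use of subspace angles}
Express $\Omega$ in an orthonormal eigenbasis of $M$, and let $\Omega_1$ hold its
first $k$ rows and $\Omega_2$ the others. The proof in \cite{AldRS21} imports three
results. A theorem of Kahl and Rittich \cite[Theorem~3.4]{KahR17} bounds $\keff$ by
the constant in a weak approximation property. Estimates adapted from Saibaba
\cite{Sai19} bound the angles between exact eigenvectors and $\range(\U)$ in terms of
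$\|\Omega_2\Omega_1^\dagger\|_2$. Finally,
$\E\|\Omega_2\Omega_1^\dagger\|_2\le\bar c$; this comes from
\cite[section~10]{HalMT11} and rests on a comparison inequality for Gaussian
processes \cite{Gor85} and a tail bound for the smallest singular value of a Gaussian
matrix \cite{CheD05}.

A further chain of inequalities turns the angle bounds into the approximation
property, and it is there that $\lambda_k\le1/2$ is used. At the end, an expectation
is moved inside a maximum. That step is not valid in general, although replacing the
maximum by a sum repairs it at the cost of a factor of at most two. Our argument
gives \eqref{eq:ARSrefined} as stated.

\subsection{Use of low rank approximation errors}
A bound of the form \eqref{eq:ARS} can also be assembled in another way. The nonzero
eigenvalues of $\calP M$ are the reciprocals of those of $(I-\U\U^\top)M^{-1}$
\cite[Lemma~3.2]{KahR17}, so it suffices to bound $\|(I-\U\U^\top)B\|_2$. Related
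preconditioners are analysed through approximation errors of this kind in
\cite{BalJHJM25,FraTU23,SubRS24}.

The work then lies in the error bound. Its usual proof
\cite[sections~8--10]{HalMT11} requires a perturbation theorem for orthogonal
projectors, a separate inequality for power iterations, and moment bounds for
Gaussian pseudoinverses. Chenakkod and Derezi\'nski \cite[Lemma~3.3]{CheD26} give a
short derivation from a regularized spectral approximation property, but that
property is itself supplied by a matrix concentration theorem. Moreover, a bound on
the error in terms of $\beta_{k+1},\dots,\beta_n$ alone does not produce the factors
$\gamma_{t,k}$ in \eqref{eq:ARSrefined}. In the next section, we estimate neither an
angle nor an approximation error.

\section{Estimation of the effective condition number}
\label{sec:estimate}

\subsection{A direct proof}
\label{sec:main}
The proof has three steps, each with a known antecedent. The first is the
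one-eigenvector case of the reciprocal relation just mentioned, which Kahl and
Rittich quote from earlier work. The second chooses a combination of the starting
vectors in which all but one of the leading components vanish, as in the classical
convergence proof for subspace iteration \cite[Chapter~5]{Saa11}. The third is the
standard calculation behind the Frobenius norm estimates in
\cite[Propositions~10.1 and~10.2]{HalMT11}, carried out with distances between rows
as in the negative second moment identity \cite{TaoV10}. Our observation is that
these scalar facts, applied to an eigenvector of $\calP M$, already give the whole
result. All three are proved below.

\begin{proposition}\label{prop:main}
Let $p\ge2$ and $\lambda_k<1$. Then, for $1\le t\le k$,
\begin{equation}\label{eq:main}
\E\,\keff(\calP M)\le
\left(1+\frac{t(n-k)}{p-1}\,\gamma_{t,k}^{\,2q+1}\right)
\frac{\lambda_n}{\lambda_{t+1}} .
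\end{equation}
\end{proposition}

\begin{proof}
An orthogonal change of basis leaves $\Omega$ standard Gaussian, so we may take
$M=\diag(\lambda_1,\dots,\lambda_n)$. Let $\omega_1^\top,\dots,\omega_n^\top$ be the
rows of $\Omega$.

\emph{Step 1: the eigenvalue.}
Let $\calP Mx=\mu x$ with $\mu\ne0$ and $\|x\|=1$. From $\U^\top\calP=0$ we get
$\U^\top x=0$. Multiplying $\mu x=Mx-M\U E^{-1}\U^\top Mx$ by $x^\top M^{-1}$
therefore gives $\mu\,x^\top M^{-1}x=1$. Hence $0<\mu\le\lambda_n$ and
\begin{equation}\label{eq:mu}
\frac1\mu=1+\sum_{i=1}^n\beta_ix_i^2
\le\frac1{\lambda_{t+1}}+\sum_{i=1}^t\beta_ix_i^2 .
\end{equation}

\emph{Step 2: the eigenvector.}
For $i\le k$, let $h_i$ be the component of $\omega_i$ orthogonal to the $k-1$
vectors $\omega_j$ with $j\le k$, $j\ne i$. Almost surely $h_i\neq0$. By
\eqref{eq:range},
\[
0=x^\top B^{q+1}\Omega h_i
=\beta_i^{q+1}x_i\|h_i\|^2+\sum_{j>k}\beta_j^{q+1}x_j\,\omega_j^\top h_i ,
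\]
and so, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:xi}
x_i^2\le\gamma_{i,k}^{\,2q+2}\,\xi_i,\qquad\text{where}\quad
\xi_i=\frac1{\|h_i\|^4}\sum_{j>k}(\omega_j^\top h_i)^2 .
\end{equation}
For $i\le t$ we have $\beta_i\gamma_{i,k}^{\,2q+2}=\beta_{k+1}\gamma_{i,k}^{\,2q+1}
\le\gamma_{t,k}^{\,2q+1}/\lambda_{t+1}$. The $\xi_i$ do not involve $x$, so
substituting \eqref{eq:xi} into \eqref{eq:mu} bounds all the nonzero eigenvalues at
once, and
\begin{equation}\label{eq:pathwise}
\keff(\calP M)\le\Bigl(1+\gamma_{t,k}^{\,2q+1}\sum_{i=1}^t\xi_i\Bigr)
\frac{\lambda_n}{\lambda_{t+1}} .
\end{equation}

\emph{Step 3: the expectation.}
Given $\omega_1,\dots,\omega_k$, each $\omega_j^\top h_i$ with $j>k$ has mean zero
and variance $\|h_i\|^2$. Thus $\E\,\xi_i=(n-k)\,\E\|h_i\|^{-2}$. Now $h_i$ is the
projection of a standard Gaussian vector onto an independent subspace of dimension
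$(k+p)-(k-1)$, so $\|h_i\|^2\sim\chi^2_{p+1}$. Integrating by parts,
\[
\E\|h_i\|^{-2}=\frac{\int_0^\infty r^{p-2}e^{-r^2/2}\,dr}
{\int_0^\infty r^{p}e^{-r^2/2}\,dr}=\frac1{p-1}.
\]
Taking expectations in \eqref{eq:pathwise} gives \eqref{eq:main}.
\end{proof}

To recover the statements of \cite{AldRS21}, it remains to compare constants.

\begin{corollary}\label{cor:ARS}
Let $p\ge2$ and $\lambda_k<1$. Then \eqref{eq:ARS} holds with
$c_1^2=1+k(n-k)/(p-1)$, and \eqref{eq:ARSrefined} holds.
\end{corollary}

\begin{proof}
We have $(\E\sqrt{\keff})^2\le\E\,\keff$. For the first claim, take $t=k$ in
\eqref{eq:main} and use $\gamma_{k,k}\le1$. For the second, note that
$\bar c^{\,2}\ge e^2(n-k)/p\ge(n-k)/(p-1)$, so the factor in parentheses in
\eqref{eq:main} is at most $2\max(\bar c^{\,2}\,t\,\gamma_{t,k}^{\,2q+1},1)$.
\end{proof}

Since $c_1^2\le1+kn/(p-1)$, the cubic polynomial in $k$ can be replaced by a linear
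one.

\subsection{Avoiding oversampling}
The restriction $p\ge2$ excludes $p=0$, which is the default in the experiments of
\cite{AldRS21}. Steps~1 and~2 hold for every $p$, but $\xi_i$ has infinite mean when
$p<2$. We can remove the restriction by applying Jensen's inequality in
\eqref{eq:mu}, in the same way as it is used for power iterations in
\cite[Proposition~8.6]{HalMT11}.

\begin{proposition}\label{prop:allp}
Let $\lambda_k<1$. Then \eqref{eq:ARS} holds with either of the constants
\[
c_1=\bigl(1+2k(n-k)^{1/4}\bigr)^{1/(q+1)}\quad(p\ge0),\qquad
c_1=\Bigl(1+\frac{k(n-k)}{p-1}\Bigr)^{1/(4q+4)}\quad(p\ge2).
\]
\end{proposition}

\begin{proof}
Keep the notation of the proof of Proposition~\ref{prop:main} and set
$\xi=1+\xi_1+\dots+\xi_k$. The weights $x_i^2$ sum to one, so Jensen's inequality and
\eqref{eq:xi} give
\[
\Bigl(\sum_{i=1}^n\beta_ix_i^2\Bigr)^{2q+2}\le\sum_{i=1}^n\beta_i^{2q+2}x_i^2
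\le\beta_{k+1}^{2q+2}\,\xi .
\]
As $\xi\ge1$, the equality in \eqref{eq:mu} yields
$1/\mu\le\xi^{1/(2q+2)}/\lambda_{k+1}$. Hence \eqref{eq:ARS} holds with the constant
$\E\,\xi^{1/(4q+4)}$. By concavity, this is at most $(\E\,\xi)^{1/(4q+4)}$, which by
Step~3 is the second constant.

It is also at most $(\E\,\xi^{1/4})^{1/(q+1)}$, and
$\xi^{1/4}\le1+\sum_i\xi_i^{1/4}$. Conditioning on $\omega_1,\dots,\omega_k$ and
using concavity again, $\E\,\xi_i^{1/4}\le(n-k)^{1/4}\,\E\|h_i\|^{-1/2}$. The norm of
a standard Gaussian vector is at least the modulus of its first entry $g$, so
\[
\E\|h_i\|^{-1/2}\le\E|g|^{-1/2}
\le1+\frac1{\sqrt{2\pi}}\int_{-1}^1\bigl(|s|^{-1/2}-1\bigr)\,ds
=1+\sqrt{2/\pi}<2 .
\]
This gives the first constant.
\end{proof}

\subsection{Dependence on the order of the Schur complement}
For fixed $k$, $p$, and $q$, the constant obtained in \cite{AldRS21} grows like
$n^{1/2}$, while those in Proposition~\ref{prop:allp} grow like $n^{1/(4q+4)}$. The
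latter rate cannot be improved. As in the worst-case analysis of the randomized range
finder by Witten and Cand\`es \cite{WitC15}, a spectrum with two values is enough to
show this.

\begin{proposition}\label{prop:lower}
Let $\ell=k+p$ and $n\ge4\ell$. There is an SPD matrix $A$ for which
$\lambda_{k+1}=\lambda_n=1/2$ and
\[
\E\sqrt{\keff(\calP M)}\ge\frac14\Bigl(\frac n{4\ell}\Bigr)^{1/(4q+4)} .
\]
\end{proposition}

\begin{proof}
Put $\beta=(n/(4\ell))^{1/(2q+2)}\ge1$, $B=\diag(\beta,1,\dots,1)$, and
$M=(I+B)^{-1}$. This $M$ arises from $A_I=A_\Gamma=I$ and
$A_{I\Gamma}=(I-M)^{1/2}$. Since $B$ is nonsingular, \eqref{eq:range} is almost
surely an equality. As $n>\ell+1$, some $v\ne0$ is orthogonal to both $e_1$ and
$\range(\U)$, and then $\calP Mv=v/2$. Thus the largest eigenvalue of $\calP M$ is at
least $1/2$.

Let $\Pi$ be the orthogonal projector onto $\range(\Omega)$ and let
$\delta=e_1^\top\Pi e_1$. The diagonal entries of $\Pi$ are identically distributed
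and sum to $\ell$, so $\E\,\delta=\ell/n$. By Markov's inequality,
$\delta\le2\ell/n\le1/2$ with probability at least $1/2$. Suppose that this event
occurs. The vector $z=(I-\Pi)e_1$ has $z_1=\|z\|^2=1-\delta$. The unit vector $x$ in
the direction of $B^{-(q+1)}z$ therefore satisfies $\U^\top x=0$ and
\[
\frac{1-x_1^2}{x_1^2}=\beta^{2q+2}\,\frac{\delta}{1-\delta}\le1 ,
\]
so that $x^\top M^{-1}x\ge\beta/2$. For $w=M^{-1}x$ we have $\calP Mw=x$. By Step~1,
$\calP M$ is positive semidefinite, and so its smallest nonzero eigenvalue
$\mu_{\min}$ satisfies
\[
1=\|\calP Mw\|^2\ge\mu_{\min}\,w^\top\calP Mw
=\mu_{\min}\,x^\top M^{-1}x\ge\mu_{\min}\,\beta/2 .
\]
Hence $\keff(\calP M)\ge\beta/4$ with probability at least $1/2$, and the claim
follows.
\end{proof}

\section{Concluding comments}
\label{sec:conclusion}
We have derived the condition number bound for the Nystr\"om--Schur preconditioner
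from the eigenvalue equation of the deflated matrix, one application of the
Cauchy--Schwarz inequality, and a one-dimensional integral. The same argument covers
every power iteration count and every index $t$ in the refined bound, and it controls
the mean of the effective condition number itself.

Like the original proposition, our results concern deflation with all $k+p$ computed
vectors and assume that products with $B$ are exact. The experiments in
\cite{AldRS21} indicate that loose inner solves and cheaper additive variants work
about as well. A proof of this would require further analysis.

\begin{thebibliography}{99}

\bibitem{AldRS21}
H.~Al Daas, T.~Rees, and J.~Scott, \emph{Two-level Nystr\"om--Schur preconditioner
for sparse symmetric positive definite matrices}, SIAM J. Sci. Comput., 43 (2021),
pp.~A3837--A3861; arXiv:2101.12164.

\bibitem{BalJHJM25}
O.~Balabanov, C.~Ju, K.~He, A.~Jeendgar, and M.~W. Mahoney, \emph{Preconditioning via
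randomized range deflation (RandRAND)}, arXiv:2509.19747, 2025.

\bibitem{CheD05}
Z.~Chen and J.~J. Dongarra, \emph{Condition numbers of Gaussian random matrices},
SIAM J. Matrix Anal. Appl., 27 (2005), pp.~603--620.

\bibitem{CheD26}
S.~Chenakkod and M.~Derezi\'nski, \emph{Accelerating power method with fast sketching
for stronger low-rank approximation}, arXiv:2605.09755, 2026.

\bibitem{Dos88}
Z.~Dost\'al, \emph{Conjugate gradient method with preconditioning by projector},
Int. J. Comput. Math., 23 (1988), pp.~315--323.

\bibitem{FraTU23}
Z.~Frangella, J.~A. Tropp, and M.~Udell, \emph{Randomized Nystr\"om preconditioning},
SIAM J. Matrix Anal. Appl., 44 (2023), pp.~718--752.

\bibitem{FraV01}
J.~Frank and C.~Vuik, \emph{On the construction of deflation-based preconditioners},
SIAM J. Sci. Comput., 23 (2001), pp.~442--462.

\bibitem{Gor85}
Y.~Gordon, \emph{Some inequalities for Gaussian processes and applications},
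Israel J. Math., 50 (1985), pp.~265--289.

\bibitem{GriNY14}
L.~Grigori, F.~Nataf, and S.~Yousef, \emph{Robust algebraic Schur complement
preconditioners based on low rank corrections}, Research Report RR-8557, INRIA, 2014.

\bibitem{HalMT11}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp, \emph{Finding structure with randomness:
Probabilistic algorithms for constructing approximate matrix decompositions},
SIAM Rev., 53 (2011), pp.~217--288.

\bibitem{KahR17}
K.~Kahl and H.~Rittich, \emph{The deflated conjugate gradient method: Convergence,
perturbation and accuracy}, Linear Algebra Appl., 515 (2017), pp.~111--129;
arXiv:1209.1963.

\bibitem{LiXS16}
R.~Li, Y.~Xi, and Y.~Saad, \emph{Schur complement-based domain decomposition
preconditioners with low-rank corrections}, Numer. Linear Algebra Appl., 23 (2016),
pp.~706--729.

\bibitem{Nic87}
R.~A. Nicolaides, \emph{Deflation of conjugate gradients with applications to
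boundary value problems}, SIAM J. Numer. Anal., 24 (1987), pp.~355--365.

\bibitem{Saa11}
Y.~Saad, \emph{Numerical Methods for Large Eigenvalue Problems}, revised ed., SIAM,
Philadelphia, 2011.

\bibitem{Sai19}
A.~K. Saibaba, \emph{Randomized subspace iteration: Analysis of canonical angles and
unitarily invariant norms}, SIAM J. Matrix Anal. Appl., 40 (2019), pp.~23--48.

\bibitem{SubRS24}
A.~N. Subrahmanya, V.~Rao, and A.~K. Saibaba, \emph{Randomized preconditioned solvers
for strong constraint 4D-Var data assimilation}, arXiv:2401.15758, 2024.

\bibitem{TaoV10}
T.~Tao and V.~Vu, \emph{Random matrices: Universality of ESDs and the circular law},
with an appendix by M.~Krishnapur, Ann. Probab., 38 (2010), pp.~2023--2065.

\bibitem{WitC15}
R.~Witten and E.~Cand\`es, \emph{Randomized algorithms for low-rank matrix
factorizations: Sharp performance bounds}, Algorithmica, 72 (2015), pp.~264--281.

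\end{thebibliography}
\end{document}
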